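# The gains for which partially quantized gossip stays near the average

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially quantized gossip, two randomly chosen neighbors move their real states a fraction $\varepsilon$ of the way to each other's rounded state. For $\varepsilon=1/2$, Carli, Fagnani, Frasca and Zampieri proved that on every connected network the states end within two quantization steps of the initial average, and they expected their results to extend to other gains. We prove that, for $\varepsilon\in(0,1)$, an error bound independent of the network and of the initial condition exists if and only if $\varepsilon\in\{1/2,\,2/3,\,4/5,\,6/7,\dots\}$. The answer is the same if the bound only has to hold with some fixed positive probability. For every other gain, data in $[0,K]$ on a large complete graph can produce the error $K-O(\log K)$ with positive probability. For $\varepsilon<1/2$ we also give networks on which nearly the whole range is lost with high probability, and bounded-degree networks on which disagreement lasts an exponential time.

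## 1 Introduction

In the average consensus problem, the nodes of a graph have to compute the mean of their initial values by exchanging messages along the edges. The gossip algorithm [2] does this by repeatedly selecting a random edge and moving its endpoints toward each other. On digital links the messages are rounded, and the most direct adaptation lets each agent combine its own exact state with the rounded state it receives. This is the *partially quantized* rule of [3].

This rule does not preserve the average, so its rounding errors could accumulate. It is shown in [3, Theorem 5.1] that they do not when the two values are given equal weights: the final error is at most two steps, whatever the network and the data. Section 6.2 of [3] asks whether the results of that paper extend to a general weight, or *gain*, $\varepsilon$, and regards this as likely. The present paper determines how far the extension goes for the partially quantized rule with deterministic rounding.

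### Related works

For the *compensating* rule of [3], which preserves the average by design, Lavaei and Murray [10] obtained the extension to every $\varepsilon\in(0,1/2]$. Sum-preserving gossip with integer states is studied by Kashyap, Başar and Srikant [9]. We know of no earlier result on the accuracy of partially quantized gossip with $\varepsilon\ne1/2$.

Nedić, Olshevsky, Ozdaglar and Tsitsiklis [13] give an averaging scheme which loses half of the initial range. Their example rounds the states themselves, always downward, along a chosen sequence of graphs. Here the states are exact and the messages are rounded to the nearest integer.

Ceragioli and Frasca [4] study the continuous-time counterpart of the rule. They find disagreement of order $N^2$ on paths with $N$ nodes, and prove consensus on complete graphs. Those results concern the distance from consensus, while our main concern is the distance from the initial average. Metastability and takeover by a dense core are known for the 2-Choices voting dynamics [5], and the networks in Section 4.2 are of the same kind.

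### Statement of contributions

Let
$$\mathcal A=\Big\{\frac12\Big\}\cup\Big\{\frac{2k}{2k+1}:k=1,2,\dots\Big\}.$$
We prove that the error is bounded uniformly over networks and initial conditions exactly when $\varepsilon\in\mathcal A$. The full statement of [3, Theorem 5.1], which includes agreement within one step, holds exactly when $\varepsilon\in\{1/2,2/3\}$.

In Section 3 we find a conservation law for $\varepsilon=2k/(2k+1)$, which bounds the error by $k+1$.

Section 4 treats $\varepsilon<1/2$ with uniform edge selection. For data in $[0,K]$ with $K$ fixed, we give three examples, each valid with probability tending to one as the network grows. On a clique with leaves, the error tends to $K$. On a bounded-degree graph, disagreement persists for an exponential time. On the complete graph, the error is at least of order $\log K$.

Section 5 treats the gains $\varepsilon>1/2$ outside $\mathcal A$. We amplify a single rounding defect into an error $K-O(\log K)$, which occurs with positive probability on large complete graphs. We then show that, with suitable nonuniform edge probabilities, the error exceeds any given bound with probability arbitrarily close to one.

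## 2 Problem statement

A *network* is a connected undirected graph on $N\ge2$ agents, with a positive selection probability for each edge. Agent $i$ has a state $x_i(t)\in\mathbb R$, and $x_{\rm ave}(t)$ is the average of the states. Fix $\varepsilon\in(0,1)$ and put $\delta=1-\varepsilon$. At each step an edge $(i,j)$ is selected, independently of the past, and its endpoints *interact*:
$$
x_i(t+1)=\delta x_i(t)+\varepsilon q(x_j(t)),\qquad x_j(t+1)=\delta x_j(t)+\varepsilon q(x_i(t)).\tag{1}
$$
The other states do not change. The quantizer is $q(s)=\lfloor s+1/2\rfloor$. It coincides with the deterministic quantizer of [3] on the nonnegative reals, where all our counterexamples lie. The *error* is the random variable
$$z=\limsup_{t\to\infty}\|x(t)-x_{\rm ave}(0)\mathbf 1\|_\infty .$$

We call $u_i=q(x_i)$ the *level* of agent $i$, and $r_i=x_i-u_i\in[-1/2,1/2)$ its *residual*. The *spread* of a group of agents is its largest level minus its smallest. Primes denote values after an interaction, and $K$ is always an integer with $K\ge 2$. Constants may depend on $\varepsilon$.

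**Lemma 2.1.** *The rule (1) commutes with integer translations and leaves $[0,K]^N$ invariant. An interaction changes the sum of the states by at most $1$. Moreover,*
$$u_i'=u_j+q\big(\delta(u_i-u_j+r_i)\big),\qquad |u_i'-\delta u_i-\varepsilon u_j|<1,\tag{2}$$
*and $u_i'$ lies between $u_i$ and $u_j$, endpoints included.*

*Proof.* The map $q$ commutes with integer translations and sends $[0,K]$ into itself. The sum of the states changes by $-\varepsilon(r_i+r_j)$. The remaining claims follow from $x_i'=\delta u_i+\varepsilon u_j+\delta r_i$ and $|\delta r_i|<1/2$. ∎

In particular, $z\le K$ whenever $x(0)\in[0,K]^N$. The result we wish to extend is the following.

**Theorem 2.2** ([3, Theorem 5.1]). *Let $\varepsilon=1/2$. For every network and initial condition, almost surely, for all large $t$,*
$$\max_{i,j}|x_i(t)-x_j(t)|\le1\qquad\text{and}\qquad\|x(t)-x_{\rm ave}(0)\mathbf 1\|_\infty\le2.\tag{3}$$

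## 3 Gains with a conservation law

The proof of Theorem 2.2 rests on a symbolic dynamics for the integers $\lfloor2x_i\rfloor$, whose sum is conserved. When $1/\delta$ is an odd integer, the levels themselves play this role.

**Theorem 3.1.** *Let $\varepsilon=2k/(2k+1)$ with $k\ge1$ an integer. For every network and initial condition, $z\le k+1$ almost surely. If $k=1$, then almost surely (3) holds for all large $t$.*

*Proof.* For an integer $d$ and $r\in[-1/2,1/2)$,
$$q\big(\delta(d+r)\big)=\Big\lfloor\frac{d+k+(r+1/2)}{2k+1}\Big\rfloor=\Big\lfloor\frac{d+k}{2k+1}\Big\rfloor=:f(d).$$
Since $f(d)$ is the unique integer nearest to $d/(2k+1)$, the function $f$ is odd. With $d=u_i-u_j$, equation (2) becomes
$$(u_i',u_j')=(u_j+f(d),\,u_i-f(d)).$$
Hence $\sum_iu_i$ is conserved. If $|d|\le k$, the two levels are swapped. If $|d|>k$, then $0<|f(d)|<|d|$, and the nonnegative integer $\sum_iu_i^2$ strictly decreases.

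We now argue as in [9]. Suppose that the spread exceeds $k$, and select in order the edges of a path from a highest agent to a lowest one. The highest level is carried along by swaps until it meets a level lower by more than $k$. Thus $\sum_iu_i^2$ decreases within $N$ steps, with a probability bounded away from zero. Almost surely, the spread is therefore eventually at most $k$. The average level never changes and is within $1/2$ of $x_{\rm ave}(0)$, so from then on $|x_i-x_{\rm ave}(0)|\le k+1$.

Let $k=1$. If all levels eventually equal some $L$, then $x(t)\to L\mathbf 1$. Otherwise two levels $L$ and $L+1$ persist and move by swaps. By the same path argument, each agent almost surely meets an agent of the other level. Its state is then $L+(2+r)/3$ or $L+(1+r)/3$, where $r$ was its residual. This state lies in $[L,L+1]$ and remains there. In both cases (3) follows. ∎

**Remark 3.1.** For $k\ge2$ the first inequality in (3) can fail. Two agents started from $(0,k)$ swap their levels forever, so their states always differ by more than $1$.

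## 4 Gains below one half

In this section $\varepsilon<1/2$ and the edges are selected uniformly. We show that a well-connected group of agents at a common level can absorb a steady input without moving.

### 4.1 Stability of a level

**Lemma 4.1.** *There are constants $p\ge2$, $c\in(0,1/2)$, $C_0\ge1$ and $\theta\in(0,1/4]$ such that an interaction between states $x\ge y\ge0$ satisfies*
$$x'^p+y'^p\le(1-2c)(x^p+y^p)+C_0\,y^p\,\mathbb 1_{\{y\ge\theta\}}.\tag{4}$$

*Proof.* Since $q(s)\le2s$ for $s\ge0$, we have $x'\le\delta x+2\varepsilon y$ and $y'\le\delta y+2\varepsilon x$. Because $2\varepsilon<1$, we can choose $p\ge2$ with
$$\delta^p+(2\varepsilon)^p<1.\tag{5}$$
Then choose $\gamma\in(0,1/2]$ and $c>0$ such that $(\delta+2\varepsilon\gamma)^p+(\delta\gamma+2\varepsilon)^p\le1-2c$. This gives (4) when $y\le\gamma x$. When $x<1/2$, both states are multiplied by $\delta$, and (4) holds again. In the remaining case, $y>\gamma/2$ and $x',y'\le2y/\gamma$. So we may take $\theta=\gamma/2$ and $C_0=2(2/\gamma)^p$. ∎

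Put $\kappa=c/C_0$ and $\varphi=\kappa\theta^p$. A *core* is an induced $\Delta$-regular subgraph $H$ on $n$ vertices, with $\Delta\ge2$, such that

- its second largest adjacency eigenvalue is at most $\kappa\Delta$;
- the number $b$ of edges leaving it satisfies $bK^p\le c\varphi\Delta n/4$.

Let $\Phi=\sum_{i\in H}x_i^p$, and let $\sigma$ be the first time at which $\Phi>\varphi n$. We write $\partial_e\Phi$ for the change in $\Phi$ if the edge $e$ is selected.

**Lemma 4.2.** *Let $H$ be a core, $x(0)\in[0,K]^N$ and $\Phi(0)\le\varphi n/2$. Before time $\sigma$,*
$$\sum_{e\subset H}\partial_e\Phi\le-c\Delta\Phi.\tag{6}$$
*Moreover, $\mathbb P[\sigma\le t]\le3(t+1)\exp(-c_1n/K^p)$, where $c_1>0$ depends only on $\varepsilon$.*

*Proof.* Before time $\sigma$, the set $S=\{i\in H:x_i\ge\theta\}$ has at most $\kappa n$ elements. Let $T\subseteq S$. Splitting the indicator of $T$ into its constant and mean-zero parts, as in [1], shows that $T$ spans at most
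$$\tfrac12\big(\Delta|T|^2/n+\kappa\Delta|T|\big)\le\kappa\Delta|T|$$
edges. Applying this to $T=\{i\in S:x_i^p>s\}$ and integrating over $s\ge0$, we get
$$\sum_{(i,j)\subset S}\min(x_i,x_j)^p\le\kappa\Delta\Phi .$$
Summing (4) over the edges of $H$ now gives (6).

The rest is an exponential drift argument, in the manner of [8]. Suppose that $\varphi n/2\le\Phi\le\varphi n$. Then $bK^p\le c\Delta\Phi/2$. Every edge has $|\partial_e\Phi|\le2K^p$, and an edge leaving $H$ has $|\partial_e\Phi|\le K^p$. By (4), an edge $(i,j)$ of $H$ has $|\partial_e\Phi|\le(1+C_0)(x_i^p+x_j^p)$. Summing over all edges of the network,
$$\sum_e\partial_e\Phi\le-\frac c2\Delta\Phi,\qquad\sum_e(\partial_e\Phi)^2\le2K^p(2+C_0)\Delta\Phi .$$
Let $\beta=c/(4(2+C_0)K^p)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the expected increment of $e^{\beta\Phi}$ is nonpositive.

If instead $\Phi<\varphi n/2$, the next value of $e^{\beta\Phi}$ is at most $e^{\beta\varphi n/2+1}$. Therefore
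$$\mathbb E\,e^{\beta\Phi(t\wedge\sigma)}\le(t+1)e^{\beta\varphi n/2+1},$$
and Markov's inequality concludes the proof. ∎

### 4.2 Large error and slow agreement

**Theorem 4.3.** *Let $\varepsilon<1/2$, fix $K$, and select the edges uniformly.*

*(a) Attach $\ell=\lfloor c\varphi(n-1)/(4K^p)\rfloor$ leaves to each vertex of an $n$-clique. Start the clique at $0$ and the leaves at $K$. As $n\to\infty$, we have $x_{\rm ave}(0)\to K$, while $\mathbb P[\lim_tx(t)=0]\to1$.*

*(b) For infinitely many $n$, there are a connected graph on $2n$ vertices, with degrees bounded in terms of $\varepsilon$, and an initial condition in $\{0,K\}^{2n}$ with the following property. With probability tending to one as $n\to\infty$,*
$$\max_{i,j}|x_i(t)-x_j(t)|\ge K-\tfrac12\qquad\text{for all }t\le\exp\big(c_1n/(2K^p)\big).$$

*Proof.* (a) The initial average is $K\ell/(\ell+1)$, which tends to $K$. The clique is a core with $\Delta=n-1$.

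Let $\Psi$ be the sum of $x_i^p$ over all agents. By (4), the leaf edges contribute at most $-2c(\Psi-\Phi)+C_0\ell\Phi$ to $\sum_e\partial_e\Psi$. Since $C_0\ell\le c\Delta/4$, inequality (6) gives $\sum_e\partial_e\Psi\le-c\Psi$ before time $\sigma$. There are at most $n^2$ edges and $n^2$ agents, so
$$\mathbb E\big[\Psi(t)\mathbb 1_{\{\sigma>t\}}\big]\le(1-c/n^2)^t\,n^2K^p .$$
Together with Lemma 4.2, this shows that $\Psi(n^3)<2^{-p}$ with probability tending to one. In that case all levels are $0$, and $x(t)\to0$ almost surely.

(b) For every prime $\Delta-1\equiv1\pmod4$, there are infinitely many $\Delta$-regular graphs whose second eigenvalue is at most $2\sqrt{\Delta-1}$ [11]. Fix such a $\Delta$ with $2\sqrt{\Delta-1}\le\kappa\Delta$. Join two copies of one of these graphs by a single edge, and start one copy at $0$ and the other at $K$. For large $n$ both copies are cores.

Lemma 4.2 applies to the first copy. It also applies to the variables $K-x_i$ on the second. Indeed, these follow (1) with the quantizer $\lceil s-1/2\rceil$, which also maps $[0,K]$ into itself, is at most $2s$, and vanishes on $[0,1/2)$.

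With probability tending to one, neither stopping time occurs within the stated horizon. By Jensen's inequality, the average of each copy then stays within $\varphi^{1/p}\le1/4$ of its initial value. ∎

### 4.3 The complete graph

The error is unbounded even without a bottleneck. We use data with a tail of order $1/s$, which is the critical tail for the linear map $(X,Y)\mapsto\delta X+\varepsilon Y$; compare [6].

**Lemma 4.4.** *There are $\eta>0$ and a random variable $X\ge0$ such that $\mathbb P[X>s]\ge\eta/s$ for $s\ge1$, $\mathbb P[X\ge\theta]\le\kappa$, and, for an independent copy $Y$, the variable $\delta X+\varepsilon q(Y)$ is stochastically dominated by $X$.*

*Proof.* For $s>0$ let
$$\mathbb P[X>s]=\min\{1,\eta g(s)\},\qquad g(s)=s^{-1}+s^{-5/4}+As^{-p}.$$
We shall choose a threshold $s_0$, then $A$ large, and then $\eta$ small. The first two properties hold for small $\eta$.

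Put $U=\delta X$ and $V=\varepsilon q(Y)$. We have to show that $\mathbb P[U+V>s]\le\eta g(s)$. For $0<a<s$,
$$\mathbb P[U+V>s]\le\mathbb P[U>s-a]+\mathbb P[V>s-a]+\mathbb P[U>a]\,\mathbb P[V>a].\tag{7}$$

*Large $s$.* Take $a=s^{2/3}$ and use $q(Y)\le Y+1/2$. For $\alpha\in\{1,5/4,p\}$,
$$\Big(\frac{s-a}\delta\Big)^{-\alpha}+\Big(\frac{s-a}\varepsilon-\frac12\Big)^{-\alpha}=(\delta^\alpha+\varepsilon^\alpha)\,s^{-\alpha}\big(1+O(s^{-1/3})\big).$$
The factor $\delta^\alpha+\varepsilon^\alpha$ equals $1$ for $\alpha=1$, and is smaller than $1$ for the other two exponents. Hence there are $s_0>1$ and $c_2>0$, independent of $A$ and $\eta$, such that for $s\ge s_0$ the first two terms of (7) sum to at most $\eta\big(g(s)-c_2s^{-5/4}\big)$. The last term is at most $\eta^2(2+A)^2s^{-4/3}$, which is small enough when $\eta$ is small.

*The case $s\le s_0$.* By (5), there is $\xi\in(0,1)$ such that
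$$\rho:=\frac{\delta^p+(2\varepsilon)^p}{(1-\xi)^p}<1.$$
Take $a=\xi s$ and use $q(Y)\le2Y$. The first two terms of (7) sum to at most $\eta(2s^{-1}+2s^{-5/4}+\rho As^{-p})$. For large $A$, this is at most $\frac{1+\rho}2\eta g(s)$ on $(0,s_0]$. Since $V>0$ requires $Y\ge1/2$, the last term is at most $\eta^2\xi^{-p}g(s)g(1/2)$. This is again small enough when $\eta$ is small. ∎

**Theorem 4.5.** *Let $\varepsilon<1/2$ and fix $K$. On the complete graph with uniform edge selection, let the initial states be independent copies of $\min(X,K)$, with $X$ as in Lemma 4.4. With probability tending to one as $N\to\infty$, we have $x(t)\to0$ and $z\ge\frac\eta2\log K$.*

*Proof.* The initial law has mean at least $\int_1^K\eta\,ds/s=\eta\log K$. By the law of large numbers, it is enough to prove the claim that $x(t)\to0$.

Run the interactions in continuous time, each agent interacting at rate one. This does not affect the limit. We use the classical tree representation of such systems [7, 12]. Fix $T$ and trace backward the agents that influence $x_1(T)$. Their number is dominated by a rate-one Yule process. The probability that an interaction joins two agents already traced is $O_T(1/N)$.

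Hence $x_1(T)$ converges in total variation to the root value $X_T$ of a Yule tree of age $T$. The leaves of this tree carry independent initial values, and each branching applies the map $(x,y)\mapsto\delta x+\varepsilon q(y)$.

This map is nondecreasing in both arguments. Induction on the tree and Lemma 4.4 show that $X$ dominates $X_T$, so $\mathbb P[X_T\ge\theta]\le\kappa$. Let $m(T)=\mathbb E X_T^p$, and let $Y_T$ be an independent copy of $X_T$. Conditioning on the branching nearest the root and using (4), we get
$$\frac{dm}{dT}=\mathbb E\big(\delta X_T+\varepsilon q(Y_T)\big)^p-m\le-2cm+\frac{C_0\kappa}2m\le-cm .$$

The whole graph is a core with $b=0$. By Markov's inequality,
$$\limsup_{N\to\infty}\mathbb P[\Phi(T)>\varphi N/2]\le2K^pe^{-cT}/\varphi .$$
From any state with $\Phi\le\varphi N/2$, the proof of Theorem 4.3(a), with no leaves, gives convergence to $0$ with probability $1-o(1)$, uniformly in the state. Letting $T\to\infty$ completes the proof. ∎

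## 5 The remaining gains above one half

In this section $\varepsilon>1/2$ and $\varepsilon\notin\mathcal A$. Thus $\delta<1/2$, and $1/\delta$ is not an odd integer. Inequality (5) is no longer available, and the error has an arithmetic origin.

We say that a clique can be *steered* to a state if some finite sequence of interactions inside the clique leads there. The sequence may depend on the initial state. All the sequences constructed below have lengths bounded in terms of $\varepsilon$, the number of agents and the initial spread.

### 5.1 A defect of one unit

Call a sequence of interactions, started from an integer vector, *regular* if no state ever lies in $\mathbb Z+1/2$. Since $q$ is locally constant off this set, a regular sequence produces the same levels from all initial vectors close enough to the given one.

**Lemma 5.1.** *Some regular sequence increases the sum of the levels by exactly one.*

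*Proof.* Suppose first that $\delta=1/(2m)$ for an integer $m\ge2$. Start four agents from $(0,1,m,m+1)$. Let the first two interact, and then the last two. The states become $(\varepsilon,\delta,m+\varepsilon,m+\delta)$, and the sum of the levels is unchanged. Now let the second and fourth agents interact. Their states become $m-1/2+\delta^2$ and $1/2+\delta^2$, so their levels change from $(0,m)$ to $(m,1)$.

In all other cases, we claim that there is an integer $d$ such that $s=\delta d-q(\delta d)$ satisfies
$$\frac\varepsilon2<s<\frac12,\qquad s_k:=s(1+\delta+\dots+\delta^{k-1})\ne\frac12\quad\text{for all }k\ge1.\tag{8}$$

- If $\delta$ is irrational, its multiples are dense modulo one. We take $1/(2+2\delta)<s<1/2$, so that $s_1<1/2<s_2$.
- If $\delta=a/b$ in lowest terms, then $a\ge2$, and $a\ge3$ when $b$ is even. Choose $d$ with $s=j/b$, where $j=\lfloor(b-1)/2\rfloor$. Then $b-a<2j<b$, which is the first condition. Next, $s_k=jT_k/b^k$, where $T_k=\sum_{i<k}a^ib^{k-1-i}$ is coprime to $b$. So $s_k=1/2$ would force $T_k=1$, hence $k=1$ and $s=1/2$, which is false.

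Let one agent start at $0$ and meet a succession of new agents. When its level is $u$, its next partner has the integer state $u-d$. If its residual is $r$, the two new states are
$$u-d+q(\delta d)+(s+\delta r)\qquad\text{and}\qquad u-q(\delta d)-s .$$
The sum of the levels thus changes by $q(s+\delta r)$. The successive residuals of the first agent are $s_1,s_2,\dots$, and the sum is unchanged as long as these stay below $1/2$. Since $s_k\to s/\varepsilon>1/2$, there is a first $k$ with $s_k>1/2$. For this $k$ we have $s_k<1$, so the sum increases by one, and we stop. The sequence is regular by (8). ∎

### 5.2 Amplification of the defect

A *couple* consists of two agents with the same level. An interaction within a couple multiplies both residuals by $\delta$. We can therefore *relax* a couple, making its residuals smaller than any fixed tolerance in a bounded number of steps.

Every regular sequence, and each of its integer translates, now defines a *move* on couples. Take couples at the required initial levels and relax them. Run the sequence on their first members, and then on their second members. The result is again a set of couples, whose levels do not depend on the initial residuals.

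Represent a set of couples by the polynomial $\sum_k\mu_k\zeta^k$, where $\mu_k$ is the number of couples at level $k$. A move adds to it a polynomial $(\zeta-1)Q(\zeta)$. We call $Q$ the *flux* of the move, and note that $Q(1)$ is the change in $\sum_k k\mu_k$. We use two kinds of moves.

- **(M1)** The move from Lemma 5.1, which has $Q(1)=1$. Let $\ell$ be the spread of its initial vector.
- **(M2)** For an integer $d$ with $1/(2\delta)<d<3/(2\delta)$, a single interaction takes the levels $\{0,d\}$ to $\{1,d-1\}$. Its flux is $1-\zeta^{d-1}$.

A polynomial is *admissible on* an interval if it is a finite sum of fluxes of translates of these moves, each involving only levels in that interval.

The interval for $d$ in (M2) has length greater than $2$, so it contains two consecutive integers $d_0,d_0+1$, with $d_0\ge2$. Put $j_0=d_0^2$, and note that $j_0>1/\delta$. Every $j\ge j_0$ is a sum of terms equal to $d_0-1$ or $d_0$. By telescoping,
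$$1-\zeta^j\ \text{ is admissible on }[0,j+1]\text{ for every }j\ge j_0.\tag{9}$$

**Proposition 5.2.** *There are constants $C$ and $D_0$ with the following property. Let $D\ge D_0$ be an integer and let $n$ be large enough in terms of $D$. Suppose that the $n$ agents of a clique have levels in $\{0,D\}$, with at least $n/D$ agents at each. Then the clique can be steered to a state in which all levels are at least $D-C\log D$.*

*Proof.* The proof has three steps.

*(i) A stock at every level.* Call a level *available* if any prescribed number of agents can be placed there, using a number of agents of levels $0$ and $D$ that is bounded independently of $n$. We show that, if $a$ is available and $D-a>1/(2\delta)$, then $a+1$ is available.

Take large supplies at the levels $a$ and $a+d$, where initially $d=D-a$. If $d\ge3/(2\delta)$, let each upper agent interact with a different lower agent, after relaxation. The lower agent moves to a level $a+d'$ with $|d'-\varepsilon d|\le1/2$. Hence
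$$\frac1{2\delta}<\frac3{2\delta}-2\le d'\le d-1 .$$
At least half of these agents have the same $d'$, and they form the new upper supply. After at most $D$ repetitions, $d$ lies in the interval of (M2), and that move produces agents at level $a+1$.

For large $D$, it follows that all levels in $[0,D/2]$ are available. The argument does not depend on how ties are rounded, so its mirror image covers $[D/2,D]$.

*(ii) A round.* Translate (M1) to the levels $[j_0,j_0+\ell]$. Write its flux as a sum of $m+1$ monomials minus a sum of $m$ monomials, all with exponents in this interval. We may assume $m\ge1$. Put $h=2j_0+\ell$.

For each positive monomial $\zeta^k$ add $1-\zeta^k$, and for each negative monomial $-\zeta^k$ add $\zeta^k-\zeta^h$. By (9), the resulting polynomial $(m+1)-m\zeta^h$ is admissible on $[0,h+1]$. Multiplying it by $\sum_{i<J}(m+1)^{J-1-i}m^i\zeta^{ih}$ shows that
$$M-M'\zeta^{Jh},\qquad\text{where }M=(m+1)^J\text{ and }M'=m^J,$$
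is admissible on $[0,Jh+1]$.

Take the least $J$ with $M\ge2D^2M'$, and put $T=D-Jh-j_0$. Then $T\ge D-C\log D\ge1$ for suitable $C$ and $D_0$. Translating by $D-1-Jh$ and using (9) again, we see that $M\zeta^k-M'\zeta^{D-1}$ is admissible on $[0,D]$ for $0\le k<T$. Summing over $k$ gives a finite list of moves, which we call a *round*. Its net effect is
$$M(\zeta^T-1)+TM'(\zeta^{D-1}-\zeta^D).$$
Thus a round lifts $M$ couples from $0$ to $T$, and lowers only $TM'\le M/(2D)$ couples from $D$ to $D-1$.

Let $H_0$ be the total number of couples used by the moves of a round, counted with multiplicity. It does not depend on $n$. A round can be performed whenever each level in $[0,D]$ holds at least $H_0$ couples.

*(iii) Iteration.* Build this stock by (i), and group the agents into couples, leaving out at most one per level. Repeat the round as long as level $0$ holds at least $H_0$ couples. Rounds do not deplete the levels $1,\dots,D-1$, and in total they remove at most $n/(2D)$ agents from level $D$. At the end, $O_D(1)$ agents are below level $T$, and at least $n/(2D)-O_D(1)$ are at level $D$.

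Finally, let an agent of level $u<T$ interact with an agent of level $D$. Since $\delta(D-u)>\delta j_0>1$, both new levels exceed $u$, by (2). Repeating this on the resulting agents eliminates each low agent at the cost of fewer than $2^D$ agents of level $D$. For large $n$ there are enough of these. ∎

**Theorem 5.3.** *Let $\varepsilon\in(0,1)\setminus\mathcal A$. There is a constant $C'$ such that, for every $K$, there are a complete graph and an initial condition in $\{0,K\}^N$ with*
$$\mathbb P[z\ge K-C'\log K]>0 .$$

*Proof.* By enlarging $C'$ we may assume that $K$ is large. For $\varepsilon>1/2$, take $N$ large, and start $\lceil N/K\rceil$ agents at $K$ and the others at $0$. Then $x_{\rm ave}(0)\le2$. The sequence from Proposition 5.2 is selected with positive probability, and the smallest level never decreases afterward.

For $\varepsilon<1/2$, Theorem 4.3(a) provides a finite sequence which brings all levels to $0$, from data with average at least $K-1$. This sequence is also possible on the complete graph. ∎

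### 5.3 Errors with high probability

The sequence in Proposition 5.2 is very unlikely. We now construct a network which gives it many chances to occur.

Put $w=\lceil1/\delta\rceil$, and call a group *tight* if its spread is less than $w$. All states and levels of a tight group are within $w$ of its average. If a clique is not tight, then by (2) an interaction between a highest and a lowest agent puts both strictly between the two levels. So every clique can be *tightened*, that is, steered to a tight state within its original range of levels.

**Lemma 5.4.** *For every $R\ge1$ and every large enough even $n$, there is $L\ge w$ such that an $n$-clique with spread at least $L$ can be steered so that its average changes by at least $R$.*

*Proof.* We choose large constants $D_1$, $D_2$, $n$ and $L$, in this order. Suppose that along the sequence described below the average stays at distance less than $R$ from its initial value.

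Split the agents into a lower and an upper half according to their states. The averages of the two halves differ by at least $2(L-1)/n$. Tighten each half in turn. By our assumption, this changes the average of each half by less than $4R$. For large $L$, the distance $\Gamma$ between the two averages now exceeds $D_2$.

While $\Gamma>D_2$, let each agent of one half interact with a different agent of the other, and then tighten both halves. If the old averages are $a$ and $b$, the new ones are within $w+1$ of $\delta a+\varepsilon b$ and $\delta b+\varepsilon a$. Hence
$$|\Gamma'-(1-2\delta)\Gamma|\le2w+2 .$$
For large $D_2$ this implies $D_1+2w\le\Gamma'\le\Gamma-1$. We therefore arrive at $D_1+2w\le\Gamma\le D_2$.

Each half now contains $\lceil n/(2w)\rceil$ agents with a common level, and the two levels differ by some $D\in[D_1,D_2+2w]$. For large $n$, Proposition 5.2 applies to these agents. It raises the average of the whole clique by at least $(D-2C\log D-2)/(2w)$. This exceeds $2R$ if $D_1$ is large, a contradiction. ∎

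**Lemma 5.5.** *For every $R\ge1$ there are a network and a nonnegative initial condition such that*
$$\tau=\inf\{t:|x_{\rm ave}(t)-x_{\rm ave}(0)|\ge R\}$$
*is finite with probability at least $1/2$.*

*Proof.* Take $n\ge2/\delta$ and $L$ from Lemma 5.4, applied with $4R$. The network consists of a clique $\{1,\dots,n\}$ and an agent $0$ linked to agent $1$. The link is selected with probability $\omega$, and the clique edges share the remaining probability equally. Start agent $0$ at $K$ and the clique at $0$. The $j$-th *phase* consists of the interactions between the $j$-th and the $(j+1)$-th selection of the link.

Consider first the clique running on its own, from a state in $[0,K]^n$ with spread at least $L$. It becomes tight and stays so. The time this takes is bounded in probability, uniformly in the initial state.

The unquantized interaction is a linear map which fixes constant vectors, and its inverse has $\ell^\infty$ norm $1/(1-2\delta)$. By (2), one interaction therefore leaves a spread $S$ no smaller than $(1-2\delta)S-2$. So the spread visits $[L,L']$ before the clique becomes tight, where $L'=(L+2)/(1-2\delta)$.

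At the first such visit, the sequence of Lemma 5.4 is followed with probability at least some $\pi>0$. Its length is bounded in terms of $n$ and $L'$, so $\pi$ does not depend on $K$. If this sequence occurs within a phase, then $x_{\rm ave}$ changes by at least $2R$, and $\tau$ has occurred by the end of that phase.

Choose $J$ with $(1-\pi/2)^J\le1/4$. Next choose $K$ large, as specified below. Finally choose $\omega$ so small that, conditionally on the past,

- a phase ends with a tight clique with probability at least $1-1/(4J)$;
- a phase that starts with spread at least $L$ contains the above sequence with probability at least $\pi/2$.

Let $y=x_0-x_{\rm ave}(0)$, which initially equals $nK/(n+1)$. Suppose that the link is selected while the clique is tight, $y\ge0$, and $\tau$ has not occurred. Then $x_1$ and $u_1$ are within $2R+w$ of $x_{\rm ave}(0)-y/n$. Consequently
$$y'\ge\frac\delta2\,y-2R-w,\qquad x_1'-x_1\ge\varepsilon(y-2R-w-1).$$
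If $K$ is large enough, each of the first $J$ phases therefore starts with spread at least $L$, provided that $\tau$ has not occurred and all earlier phases ended tight. It follows that
$$\mathbb P[\tau=\infty]\le(1-\pi/2)^J+\tfrac14\le\tfrac12 .\qquad∎$$

The average might return after such an excursion. A stopping-time argument, similar to the proof of Ottaviani's inequality, shows that it cannot do so reliably from every state.

**Theorem 5.6.** *Let $\varepsilon\in(0,1)\setminus\mathcal A$. For every $B>0$ and $\eta>0$, there are a network and a nonnegative initial condition such that $\mathbb P[z\le B]<\eta$.*

*Proof.* For $\varepsilon<1/2$ this follows from Theorem 4.3(a). Let $\varepsilon>1/2$, and fix an integer $J>2/\eta$. Take the network and initial condition of Lemma 5.5 with $R=(2B+2)J$. Suppose that on this network $\mathbb P[z\le B]\ge\eta$ for every nonnegative initial condition.

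For $1\le j\le J$, let $\tau_j$ be the first time at which $|x_{\rm ave}(t)-x_{\rm ave}(0)|\ge(2B+2)j$. The average moves by at most $1$ per step, so the values $x_{\rm ave}(\tau_j)$ are pairwise more than $2B$ apart. The events
$$E_j=\Big\{\tau_j<\infty,\ \ \limsup_{t\to\infty}\|x(t)-x_{\rm ave}(\tau_j)\mathbf 1\|_\infty\le B\Big\}$$
are therefore disjoint. By the strong Markov property, $\mathbb P[E_j]\ge\eta\,\mathbb P[\tau_j<\infty]\ge\eta/2$. This contradicts $J>2/\eta$. ∎

## 6 Discussion

Theorems 2.2, 3.1 and 5.6, together with Remark 3.1, give the following classification.

**Corollary 6.1.** *For the rule (1) with $\varepsilon\in(0,1)$, the following are equivalent.*

1. *The gain $\varepsilon$ belongs to $\mathcal A=\{1/2,\,2/3,\,4/5,\,6/7,\dots\}$.*
2. *There is $B$ such that $z\le B$ almost surely, for all networks and initial conditions.*
3. *There are $B$ and $\eta>0$ such that $\mathbb P[z\le B]\ge\eta$, for all networks and initial conditions.*

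*Moreover, the conclusion of Theorem 2.2 holds if and only if $\varepsilon\in\{1/2,2/3\}$.*

Table 1 collects the quantitative statements.

| Gain | Error that can occur | Error with high probability | Agreement within one step |
|---|---|---|---|
| $\varepsilon<1/2$ | $K-o(1)$ | $K-o(1)$; at least of order $\log K$ on complete graphs | can be delayed exponentially long |
| $1/2$ (from [3]) and $2/3$ | at most $2$ | at most $2$ | almost surely |
| $2k/(2k+1)$, $k\ge2$ | at most $k+1$ | at most $k+1$ | can fail forever |
| other $\varepsilon>1/2$ | $K-O(\log K)$ | unbounded | not studied here |

*Table 1. Summary of results for data in $[0,K]$. Lower bounds refer to suitable large networks and initial conditions.*

### 6.1 Resolution and robustness

Suppose that the data lie in $[0,1]$ and the quantization step is $1/K$. By rescaling, a gain in $\mathcal A$ gives an error $O(1/K)$ on all networks. For any other gain, the worst-case error over all networks tends to $1$ as $K\to\infty$. So no resolution chosen independently of the network guarantees a small error.

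Each point of $\mathcal A$ is isolated. The bound of [3] is therefore lost under every small perturbation of the gain. By contrast, the compensating rule keeps its accuracy on the whole interval $(0,1/2]$ [10].

### 6.2 Typical errors for large gains

For $\varepsilon>1/2$ outside $\mathcal A$, we have proved less about typical runs than for $\varepsilon<1/2$. Theorem 5.3 gives only a positive probability. Theorem 5.6 uses nonuniform edge probabilities and gives no useful rate in $K$. It remains open whether, for each of these gains, some network has an error proportional to $K$ with high probability.
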